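# Calmness of a partially perturbed optimality system and the complex singularities of the central path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, Hall, López and Parra bounded the rate of convergence of the central path of a linear program by means of the calmness modulus of a partially perturbed linear system. We ask whether the path, with all its data held fixed, bounds this modulus in return. Its rate does not, but its complex singularities do. Consider any primal and dual strictly feasible program, and the largest disc of barrier parameters on which the path is holomorphic and, away from the origin, has a nonsingular Newton matrix. We prove that the radius of this disc is the reciprocal of a scale-free form of the modulus, up to a factor polynomial in the number of variables. For almost every right-hand side and cost, it is also the radius of convergence of the Taylor series of the path. The method applies along the whole path, with no genericity assumption. The least number of line segments needed to follow a piece of the path within a fixed Euclidean neighborhood equals, up to polynomial factors, one plus the number of dyadic annuli along that piece to which the path has no holomorphic extension.

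**Key words.** Calmness, linear programming, central path, radius of convergence, path-following methods.

## 1 Introduction

The object of this paper is the central path of the linear programming problem

$$(P)\qquad \min\ c'x\quad\text{s.t.}\quad Ax=b,\ \ x\ge 0_n,$$

where $A$ is a real $m\times n$ matrix of rank $m$, $1\le m<n$, and the prime denotes transposition. We always assume that $(P)$ and its dual have strictly feasible points, and we put $k:=\min\{m,n-m\}$. Products, quotients and logarithms of vectors are taken coordinatewise, and $e$ is the vector of ones. For each $\mu>0$ the system

$$Ax=b,\qquad A'y+z=c,\qquad xz=\mu e \tag{1}$$

has exactly one solution $w(\mu)=(x(\mu),y(\mu),z(\mu))$ with $x,z>0_n$. This *central path* is real analytic. As $\mu\downarrow0$ it tends to a point $w^0=(x^0,y^0,z^0)$ of the set $\Lambda$ of primal-dual optimal solutions, and $\alpha_0:=\min_i(x_i^0+z_i^0)>0$; see [6, Section 4] and [19].

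Associated with $w^0$ is the feasible set mapping introduced by Cánovas, Hall, López and Parra [6],

$$\mathcal F^0(u):=\left\{(x,y,z)\ \middle|\ \begin{array}{l}Ax=b,\ A'y+z=c,\ x,z\ge0_n,\\ x_i\le u_i\text{ if }x_i^0=0,\quad z_i\le u_i\text{ if }x_i^0>0\end{array}\right\}. \tag{2}$$

Only the last $n$ constraints are perturbed, and $\mathcal F^0(0_n)=\Lambda$. Its calmness modulus, written $\operatorname{clm}\mathcal F^0$, is the upper limit of $d(w,\Lambda)/\|u\|_\infty$ as $(u,w)\to(0_n,w^0)$ with $u\neq0_n$ and $w\in\mathcal F^0(u)$. We measure $w$ in the Euclidean norm. Our point of departure is [6, Theorem 6]: if $\kappa>\alpha_0^{-1}\operatorname{clm}\mathcal F^0$, then

$$d(w(\mu),\Lambda)\le\kappa\mu\quad\text{for all sufficiently small }\mu>0. \tag{3}$$

The modulus accounts for all perturbations $u$, while the path follows a single curve of them. In fact, the modulus can be made arbitrarily large without changing the path (Example 1). The purpose of this work is to find out what a large modulus forces on this one curve and its Newton matrix, that is, the Jacobian of (1) with respect to $(x,y,z)$.

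A *change of units* replaces $(A,b,c)$ by $(AD,b,Dc)$, with $D$ positive diagonal. It sends $(x,y,z)$ to $(D^{-1}x,y,Dz)$ and preserves $\mu$. We remove the dependence on units by setting

$$\gamma:=\inf\left\{\alpha_0^{-2}\operatorname{clm}\mathcal F^0\ \middle|\ \text{all changes of units}\right\}. \tag{4}$$

Let $\rho$ be the radius of the largest disc $|\mu|<r$ to which the path extends holomorphically. This is the radius of convergence of its Taylor series at $0$. Let $R\le\rho$ be the largest radius for which, in addition, the Newton matrix is nonsingular whenever $0<|\mu|<R$. We prove that

$$\frac1{16\gamma}\ \le\ R\ \le\ \frac{C\sqrt n\,(k\log n)^{3/2}}{\gamma}, \tag{5}$$

and that $\rho=R$ for every $A$ and almost every $(b,c)$. Here $1/0:=+\infty$, and $C$ denotes an absolute constant which may change from line to line. The factor $\sqrt n$ is necessary.

The left inequality in (5) is a quantitative implicit function theorem. The difficulty lies in the right one, since a singularity must be found on the given path without moving $b$, $c$ or the barrier weights. The same technique works far from the optimal set. Call an integer $l$ a *singular scale* if the path has no holomorphic extension to $2^{l-1}<|\mu|<2^{l+1}$. Given integers $l_-<l_+$, let $\mathrm{sing}$ be the number of singular scales in $[l_-,l_+]$. Let $\mathrm{seg}$ be the least number of segments of a polygonal line joining $w(2^{l_-})$ to $w(2^{l_+})$ inside the usual Euclidean neighborhood of the path of width $1/10$. Then

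$$\frac{\mathrm{sing}}{Ck}\ \le\ \mathrm{seg}\ \le\ C\sqrt n\,\log n\,(1+\mathrm{sing}). \tag{6}$$

No nondegeneracy or genericity is assumed in (5) or (6).

For formulas for calmness moduli we refer to [5, 6, 12]. The derivatives of the path have limits at $0$ by Güler [10], and $\rho>0$ by Halická [11] and Stoer and Wechs [17]. Recent work on analyticity concerns ramification at $\mu=0$ in semidefinite programming [4, 13]. We know of no published upper bound on $R$ or $\rho$ for an individual path. The number of segments needed to follow the path can be exponential [2], and Allamigeon, Dadush, Loho, Natura and Végh [3] showed that it governs the complexity of path-following methods up to polynomial factors. Theirs is the closest work to (6), which gives a complex-analytic description of this number.

Several ideas are borrowed. The operator $M$ below is the lifting map of [3, 7], which goes back to [18]. The view of straight pieces as intervals with a fixed partition of the variables, with critical scales given by the singular values of $M$, comes from [3]. Degree bounds for the complex central curve appear in [8, 9], and the use of valence to bound algebraic functions is in the spirit of [15].

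The paper is organized as follows. Section 2 collects the tools. Section 3 gives a point-based formula for $\gamma$ and proves (5). Section 4 proves (6), and Section 5 contains the conclusions.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and a dot for $d/d\mu$. For $0\le r_1<r_2<+\infty$, put

$$\mathbb D(r_2):=\{\mu\in\mathbb C\mid|\mu|<r_2\},\qquad\mathbb A(r_1,r_2):=\{\mu\in\mathbb C\mid r_1<|\mu|<r_2\}.$$

The path *extends* to such a domain if a holomorphic map on it agrees with $w$ at its positive points. By the identity theorem, the extension is unique, solves (1) and commutes with conjugation. In particular, it is real at negative $\mu$ as well. For $\mu\ne0$, block elimination shows that the Newton matrix is singular exactly when

$$\delta(\mu):=\det\left(A\operatorname{diag}(x(\mu))^2A'\right)=\sum_J\det(A_J)^2\prod_{i\in J}x_i(\mu)^2 \tag{7}$$

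vanishes. Here $J$ runs over the bases of $A$. We also put

$$L:=\log\left(60\,n\tbinom nm\right),\qquad\text{so that}\quad1\le L\le Ck\log n. \tag{8}$$

### 2.1 Tools of linear algebra

Given any partition $(B,N)$ of $\{1,\dots,n\}$, we rearrange a pair $(x,z)$ as

$$\xi:=(x_B,z_N),\qquad\eta:=(z_B,x_N).$$

Then $xz=\xi\eta$. On the solutions of the linear equations in (1), $y$ is an affine function of $z$, so it can be omitted.

**Lemma 1** *There are a subspace $V\subset\mathbb R^n$ and a matrix $S=\begin{pmatrix}0&M\\-M'&0\end{pmatrix}$, with $SV=\{0_n\}$ and $\operatorname{rank}M\le k$, such that*

$$(x,z)\in\ker A\times\operatorname{im}A'\iff\eta\in V^\perp\ \text{ and }\ \xi-S\eta\in V. \tag{9}$$

*Moreover, for some $\delta_0>0$ and some integer $s\ge0$,*

$$\sum_J\det(A_J)^2\,t^{|J\cap N|}=\delta_0\,t^s\det(I+tMM')\quad\text{for all }t. \tag{10}$$

**Proof.** Let $V_B:=\ker A_B$, $V_N:=\{q\mid(0,q)\in\operatorname{im}A'\}$ and $V:=V_B\times V_N$. Then $V_N^\perp$ is the projection of $\ker A$ onto $\mathbb R^N$. For $q\in V_N^\perp$, let $Mq$ be the unique $p\in V_B^\perp$ with $(p,q)\in\ker A$, and let $M$ vanish on $V_N$. Thus

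$$\ker A=\{(p,q)\mid q\in V_N^\perp,\ p-Mq\in V_B\}.$$

Taking orthogonal complements,

$$\operatorname{im}A'=\{(p,q)\mid p\in V_B^\perp,\ q+M'p\in V_N\}.$$

This gives (9). The rank bound holds because $\dim V_B^\perp\le m$ and $\dim V_N^\perp\le n-m$.

By the Cauchy–Binet formula, the left-hand side of (10) is $\det(A_BA_B'+tA_NA_N')$. Row operations multiply it by a positive constant. So we may take as rows of $A$ the vectors $(p_i,-M'p_i)$ and $(0,q_j)$, where $\{p_i\}$ and $\{q_j\}$ are orthonormal bases of $V_B^\perp$ and $V_N$. Since $Mq_j=0$, the matrix becomes block diagonal, and (10) follows with $s=\dim V_N$. ∎

The same letters will denote the complexifications of $V$ and $V^\perp$.

### 2.2 Tools of complex analysis

We use three classical results: the two-homogeneous Bézout theorem, the algebraic Sard theorem (see [16] for both), and Landau's theorem with the constant of [1].

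**Theorem 1** *(i) Let $f_1,\dots,f_{n-1}$ be polynomials on $\mathbb C^{n-m}\times\mathbb C^m$ of degree at most one in each group of variables. Let $f_n$ depend only on the first group and have degree at most $d$, where $d\ge1$. Then they have at most $d\binom{n-1}m$ isolated common zeros.*

*(ii) The critical values of a rational map between complex coordinate spaces lie in the zero set of a nonzero polynomial.*

*(iii) If $h$ is holomorphic on a disc with center $\mu_0$ and radius $r$, its image contains discs of every radius less than $r|\dot h(\mu_0)|/2$.*

The next lemma is a form of the two-constants theorem. It will allow us to pay only for the logarithm of a Bézout number.

**Lemma 2** *Let $\phi(\mu)=\sum_{l\in\mathbb Z}\phi_l\mu^l$ be a holomorphic vector function on $\mathbb A(r_1,r_2)$, where $4L^2r_1\le r_2$. Assume that $\|\phi\|\le\exp L$ everywhere and $\|\phi\|\le1$ at real points. Then*

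$$\|\phi_l\|\le4(2L/r_2)^l\quad\text{and}\quad\|\phi_{-l}\|\le4(2Lr_1)^l\qquad\text{for all }l\ge1.$$

**Proof.** The function $\omega(\zeta):=\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ is harmonic on the upper half of the unit disc. It tends to $1$ on the open semicircle and satisfies $0\le\omega(\zeta)\le\frac4\pi|\zeta|$. On the upper half of the annulus,

$$\log\|\phi(\mu)\|-L\,\omega(\mu/r_2)-L\,\omega(-r_1/\mu)$$

is subharmonic and bounded above. Its upper limit is nonpositive at all but finitely many boundary points. Hence it is nonpositive, by the extended maximum principle [14]. The lower half is treated symmetrically.

It follows that $\|\phi\|\le\exp(4/\pi)<4$ for $\mu\neq0$ with $2Lr_1\le|\mu|\le r_2/(2L)$. Now apply Cauchy's estimates on the two extreme circles, letting the inner one shrink to $0$ if $r_1=0$. ∎

## 3 Calmness and the first singularity of the central path

Unless otherwise stated, in this section $B:=\{i\mid x_i^0>0\}$, and we use the *normalized units* in which $x^0+z^0=e$. This choice does not affect $\gamma$, $R$ or $\rho$. By (9), the linear equations in (1) read $\eta\in V^\perp$, $\xi-e-S\eta\in V$. Putting $\eta=\mu v$, the central path satisfies

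$$\xi v=e,\qquad v\in V^\perp,\qquad\xi-e-\mu Sv\in V. \tag{11}$$

Letting $\mu\downarrow0$ gives $e\in V^\perp$.

### 3.1 A point-based formula

**Proposition 1** *We have*

$$\gamma=\max\{\|Sv\|\mid v\in V^\perp,\ 0_n\le v\le e\}. \tag{12}$$

*Consequently,*

$$\|Se\|\le\gamma\qquad\text{and}\qquad\tfrac12\|M\|\le\gamma\le\sqrt n\,\|M\|. \tag{13}$$

**Proof.** Let $\bar\gamma$ be the maximum in (12), attained at some $\bar v\ne0_n$. A change of units replaces $(\xi,\eta)$ by $(T\xi,T^{-1}\eta)$, where $T$ is an arbitrary positive diagonal matrix. In the new units, $\alpha_0$ is the least diagonal entry of $T$.

For small $\varepsilon>0$, take the point with $\eta=\varepsilon\bar v$ and $\xi=e+\varepsilon S\bar v$. In the new units it belongs to $\mathcal F^0(u)$ for $u=T^{-1}\eta$, and $\|u\|_\infty\le\varepsilon/\alpha_0$. All points of $\Lambda$ have $\xi\in e+V$, and $S\bar v\perp V$. So the new distance to $\Lambda$ is at least $\alpha_0\varepsilon\bar\gamma$. Hence $\operatorname{clm}\mathcal F^0\ge\alpha_0^2\bar\gamma$ in all units.

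Conversely, take $T=tI$, so that $\alpha_0=t$. A point of $\mathcal F^0(u)$ satisfies $0_n\le\eta\le t\|u\|_\infty e$. If it is close to $w^0$, then $(\xi-S\eta,0_n)$ defines a point of $\Lambda$. The $y$-components of these two points differ by a linear function of $\eta$, whose norm $K$ does not depend on $t$. So their distance in the new units is at most

$$t\|S\eta\|+t^{-1}\|\eta\|+K\|\eta\|\le\left(t^2\bar\gamma+\sqrt n+Kt\sqrt n\right)\|u\|_\infty.$$

Dividing by $t^2$ and letting $t\to+\infty$ proves (12).

For (13), note that $\|S\|=\|M\|$. Every unit vector $v\in V^\perp$ is the difference of $(e+v)/2$ and $(e-v)/2$, and both are feasible in (12). ∎

**Remark 1** If $A_B$ is square and nonsingular, then $V=\{0_n\}$ and, in the original units,

$$M=-\operatorname{diag}(x_B^0)^{-1}A_B^{-1}A_N\operatorname{diag}(z_N^0)^{-1}.$$

Pivoting on a nonzero entry $M_{ij}$ changes the objective value by $-1/M_{ij}$. So in this case $1/\gamma$ is, up to a polynomial factor, the smallest gap between the optimal value and the value of an adjacent basic solution, feasible or not.

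### 3.2 Existence of holomorphic extensions

The following lemma is stated for an arbitrary partition and arbitrary units, since it is needed again in Section 4.

**Lemma 3** *Let $\Omega$ be a disc or an annulus centered at $0$. Let $(\hat\xi,\hat\eta)$ be an affine function of $\mu$, with real coefficients, which solves the linear equations in (1). Suppose that $\hat\eta=\mu\hat v$ with $\hat v$ holomorphic on $\Omega$, and put $g:=\hat\xi\hat v-e$. Assume that, for all $\mu\in\Omega$ and all singular values $\sigma$ of $M$,*

$$\|g\|\le\tfrac18,\qquad\|\hat\xi-e\|_\infty+\|\hat v-e\|_\infty\le\tfrac18,\qquad|\mu|\sigma\notin\left]\tfrac18,8\right[. \tag{14}$$

*Then the path extends to $\Omega$, its Newton matrix is nonsingular for $\mu\ne0$, and $\|\xi-\hat\xi\|\le3\|g\|$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $V^\perp$. For $f\in\mathbb C^n$ put

$$q:=(I+\mu S)^{-1}\Pi f,\qquad p:=f-q.$$

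The matrix $S$ is normal and commutes with $\Pi$, and its nonzero eigenvalues are of the form $\pm i\sigma$. If $|\zeta|\le1/8$ or $|\zeta|\ge8$, then $|1/(1+\zeta)|$ and $|\zeta/(1+\zeta)|$ are at most $8/7$. Therefore $\|p\|,\|q\|\le\frac87\|f\|$.

We have $q\in V^\perp$ and $p-\mu Sq=f-\Pi f\in V$. By (9), the pair $\xi=\hat\xi+p$, $\eta=\mu(\hat v+q)$ solves the linear equations. For $\mu\ne0$, every solution arises in this way from exactly one $f$. Moreover,

$$\xi\eta-\mu e=\mu(f-\Phi(f)),\qquad\Phi(f):=-g-(\hat v-e)p-(\hat\xi-e)q-pq.$$

On the ball $\|f\|\le1/4$,

$$\|\Phi(f)\|\le\|g\|+\tfrac17\|f\|+\tfrac{64}{49}\|f\|^2\le\|g\|+\tfrac{23}{49}\|f\|\le\tfrac14,$$

and the derivative of $\Phi$ has norm at most $\frac17+\frac{32}{49}<1$. So the iterates of $\Phi$ starting at $0_n$ converge, uniformly in $\mu$, to a fixed point $f(\mu)$. This fixed point is holomorphic, is real for real $\mu$, and satisfies $\|f\|\le2\|g\|$. Hence $\|p\|\le3\|g\|$.

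For $\mu>0$ we get $\xi\ge e/2$, so the solution found is the central path. Finally, the invertibility of $I-D\Phi$ gives that of the Newton matrix for $\mu\neq0$. ∎

**Theorem 2** *We have $R\ge1/(16\gamma)$, and $\|\xi(\mu)-e\|\le4\gamma|\mu|$ whenever $|\mu|<1/(16\gamma)$.*

**Proof.** Apply Lemma 3 with $\hat\xi=e+\mu Se$ and $\hat v=e$. By (13), $\|g\|=\|\hat\xi-e\|\le\gamma|\mu|\le1/16$ and $|\mu|\|M\|\le1/8$. ∎

This provides an explicit range of validity for (3).

**Corollary 1** *In any units, let $\kappa_0:=\alpha_0^{-1}\operatorname{clm}\mathcal F^0$. Then*

$$d(w(\mu),\Lambda)\le\frac{\kappa_0\,\mu}{1-4\kappa_0\mu/\alpha_0}\qquad\text{whenever}\quad0<\mu<\frac{\alpha_0}{16\kappa_0}.$$

**Proof.** Since $\gamma\le\kappa_0/\alpha_0$, Theorem 2 shows that, in the given units, every coordinate of $\xi(\mu)$ is at least $\alpha_0-4\kappa_0\mu\ge3\alpha_0/4$. Apply the definition of the modulus to $w^0+t(w(\mu)-w^0)$ and let $t\downarrow0$. This gives

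$$d(w(\mu),\operatorname{aff}\Lambda)\le\alpha_0\kappa_0\|\eta(\mu)\|_\infty\le\frac{\kappa_0\mu}{1-4\kappa_0\mu/\alpha_0}\le\frac{\alpha_0}{12}.$$

The projection of $w(\mu)$ onto $\operatorname{aff}\Lambda$ therefore has $\xi>0_n$ and $\eta=0_n$, so it belongs to $\Lambda$. ∎

### 3.3 The converse estimate

We start with a bound which is exponentially large, but independent of the data.

**Lemma 4** *Assume that the path extends to $\mathbb A(r_1,r_2)$, with $r_2>4r_1$. Let $F$ be a polynomial of degree at most $d\ge1$ such that $f(\mu):=F(x(\mu))$ has no zeros there. Then*

$$|\mu\dot f/f|\le4\pi d\tbinom nm\quad\text{on }\mathbb A(2r_1,r_2/2).$$

**Proof.** We may assume that $f$ is not constant. Put $p:=d\binom nm$. We claim that $f$ takes no value at more than $p$ points.

Suppose that it does. The function $\delta$ is positive for $\mu>0$, so it has countably many zeros. Since $f$ is open, we may perturb the value and obtain $p+1$ points at which $f$ has a common value $t$ and $\delta\ne0$. Consider the system

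$$x_1z_1=x_iz_i\quad(i=2,\dots,n),\qquad F(x)=t,$$

on the product of the complex affine spaces $\{Ax=b\}$ and $c+\operatorname{im}A'$, of dimensions $n-m$ and $m$. Our $p+1$ points give distinct solutions, because $\mu=x_1z_1$. Near each of them, the implicit function theorem shows that the solutions of the first $n-1$ equations are just the nearby points of the extended path. As $f$ is not constant, the $p+1$ solutions are isolated. This contradicts Theorem 1(i).

Now let $\mu_0\in\mathbb A(2r_1,r_2/2)$, and write $f=\exp h$ on the disc with center $\mu_0$ and radius $|\mu_0|/2$. A disc of radius greater than $\pi p$ contains $p+1$ points congruent modulo $2\pi i$. By the claim, the image of $h$ contains no such disc. Theorem 1(iii) yields $|\mu_0\dot h(\mu_0)|/4\le\pi p$. ∎

**Theorem 3** *We have $R\le C\sqrt n\,(k\log n)^{3/2}/\gamma$.*

**Proof.** Fix $0<r<R$. We construct a holomorphic function $G$ whose second Taylor coefficient dominates $\gamma^2/n$, and then bound that coefficient by Lemma 2.

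*Step 1: the function $G$.* The coordinates of $\xi$ have no zeros on $\mathbb D(r)$, since $\xi\eta=\mu e$ and $\xi(0)=e$. Let $h:=\log\xi$, with $h(0)=0_n$. It is real for real $\mu$. We have $x_i=\exp h_i$ for $i\in B$ and $x_i=\mu\exp(-h_i)$ for $i\in N$. For each basis $J$ put

$$p_J:=\frac{\det(A_J)^2}{\delta_0},\qquad\nu_J:=|J\cap N|-s,\qquad\ell_J:=\sum_{i\in J\cap B}h_i-\sum_{i\in J\cap N}h_i.$$

By (10), $\sum_Jp_Jt^{\nu_J}=\det(I+tMM')$. Hence $\nu_J\ge0$ and

$$\sum_{\nu_J=0}p_J=1,\qquad\sum_{\nu_J=1}p_J=\|M\|_F^2.$$

Let $\bar\ell:=\sum_{\nu_J=0}p_J\ell_J$. By (7),

$$\frac{\delta(\mu)}{\delta_0\,\mu^{2s}\exp(2\bar\ell)}=\sum_Jp_J\,\mu^{2\nu_J}\exp\left(2(\ell_J-\bar\ell)\right). \tag{15}$$

The right-hand side is holomorphic on $\mathbb D(r)$ and equals $1$ at the origin. It has no zeros, because $r<R$. Let $G(\mu)=\sum_{l\ge1}G_l\mu^l$ be its logarithm.

For real $\mu$, all terms in (15) are nonnegative, and those with $\nu_J=0$ add up to at least $1$ by Jensen's inequality. So $G\ge0$ at real points, and $G(\mu)\ge\|M\|_F^2\mu^2+o(\mu^2)$ as $\mu\to0$ from either side. Therefore $G_1=0$ and, by (13),

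$$G_2\ge\|M\|_F^2\ge\gamma^2/n. \tag{16}$$

*Step 2: a bound at real points.* For $-r<\mu<r$, the vectors $\xi$ and $v=e/\xi$ are positive and satisfy (11). Take the scalar product of the last relation in (11) with $v$ and with $e$, both of which lie in $V^\perp$. Since $S$ is skew-symmetric, we obtain

$$e'v=n,\qquad e'\xi=n-\mu(Se)'v\le n(1+r\gamma).$$

Thus $|h_i|\le H:=\log(n(1+r\gamma))$ for all $i$. The symmetric difference of two bases has at most $2k$ elements, so $|\ell_J-\bar\ell|\le2kH$. Using (13) and $\operatorname{rank}M\le k$,

$$0\le G\le4kH+\log\det(I+\mu^2MM')\le4kH+2k\log(1+2r\gamma)\le6kH.$$

*Step 3: a bound at complex points.* If $\nu_J=0$, then $\prod_{i\in J}x_i^2=\mu^{2s}\exp(2\ell_J)$. Hence (15) gives

$$\mu\dot G=\frac{\mu\dot\delta}{\delta}-2\sum_{\nu_J=0}p_J\sum_{i\in J}\frac{\mu\dot x_i}{x_i}.$$

Apply Lemma 4 on $\mathbb A(0,r)$ to $\delta$, with $d=2m$, and to each $x_i$, with $d=1$. We get $|\mu\dot G|\le16\pi m\binom nm\le\exp L$ on $\mathbb D(r/2)$. By the Schwarz lemma, $|\dot G|\le(2/r)\exp L$ there, and so $|G|\le\exp L$.

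*Step 4: conclusion.* Since $6kH\ge1$, Lemma 2 applies to $G/(6kH)$ on $\mathbb A(0,r/2)$. It gives $G_2\le24kH(4L/r)^2$. Together with (16),

$$(r\gamma)^2\le384\,nkL^2\log\left(n(1+r\gamma)\right).$$

By (8) and $\log(1+r\gamma)\le r\gamma$, this forces $r\gamma\le n^C$. So the logarithm is at most $C\log n$, and $r\gamma\le CL\sqrt{nk\log n}$. Use (8) again and let $r\uparrow R$. ∎

**Corollary 2** *For each $A$ there is a nonzero polynomial in $(b,c)$ such that $\rho=R$ for all strictly feasible data outside its zero set. In particular, $\rho$ satisfies both bounds in (5) for almost all such data.*

**Proof.** By Theorem 1(ii), it suffices to consider regular values $(b,c)$ of

$$\Psi(x,y,\mu):=(Ax,\ A'y+\mu e/x).$$

Let $0<|\mu|<\rho$. At the corresponding point of the path, the kernel of $D\Psi$ is one-dimensional and contains $(\dot x,\dot y,1)$. If $A\operatorname{diag}(x)^2A'q=0_m$, this kernel also contains $(\operatorname{diag}(x)^2A'q/\mu,\ q,\ 0)$, whence $q=0_m$. So $\delta(\mu)\ne0$. ∎

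**Example 1** Let $m=2$, $n=2j+2$ and $t>0$, and take

$$A=(I,\,-M),\qquad b=e,\qquad c=(0_2,e),\qquad M=t\begin{pmatrix}1\\-1\end{pmatrix}(\underbrace{1,\dots,1}_{j},\underbrace{-1,\dots,-1}_{j}).$$

Since $Me$ and $M'e$ vanish, the path is $x=(e,\mu e)$, $y=-\mu e$, $z=(\mu e,e)$ for every $t$. On the other hand, (12) gives $\gamma=t\sqrt{2j(j+1)}$, and $\delta(\mu)=1+4jt^2\mu^2$. Therefore

$$d(w(\mu),\Lambda)=\sqrt{n+2}\,\mu,\qquad R\gamma=\tfrac12\sqrt n,\qquad\rho=+\infty.$$

So the rate of convergence gives no upper bound on the modulus, and the factor $\sqrt n$ in Theorem 3 is needed. Also, the exceptional set in Corollary 2 can be nonempty.

## 4 On the singularities of the central path at all scales

On the solutions of the linear equations in (1), the function $\mu(w):=x'z/n=(c'x-b'y)/n$ is affine. The neighborhood used in the definition of $\mathrm{seg}$ is

$$\mathcal N:=\left\{w\ \middle|\ Ax=b,\ A'y+z=c,\ x,z>0_n,\ \left\|\frac{xz}{\mu(w)}-e\right\|\le\frac1{10}\right\}.$$

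It is invariant under changes of units.

The proof of (3) in [6] rests on the fact that, near $\mu=0$, one member of each pair $(x_i,z_i)$ is almost constant. The next theorem shows that holomorphy alone forces this behavior, at any scale. Nothing is assumed about the Newton matrix.

**Theorem 4** *Let $Q:=1000\,nL$. Assume that the path extends to $\mathbb A(r_1,r_2)$, where $r_2\ge Q^2r_1$. Then there is a partition $(B,N)$ for which*

$$\|\log\xi(\mu_2)-\log\xi(\mu_1)\|\le\tfrac1{30} \tag{17}$$

*for all positive $\mu_1,\mu_2\in[Qr_1,r_2/Q]$.*

**Proof.** Consider the holomorphic function

$$\theta:=2\mu\dot x/x-e=e-2\mu\dot z/z.$$

Since $\dot x\in\ker A$ and $\dot z\in\operatorname{im}A'$, we have $(e+\theta)'(e-\theta)=4\mu\,\dot x'\dot z=0$. So $\|\theta\|=\sqrt n$ at all real points, positive or negative. By Lemma 4, $\|\theta\|\le\sqrt n\exp L$ on $\mathbb A(2r_1,r_2/2)$.

Apply Lemma 2 to $\theta/\sqrt n$ on this smaller annulus, and let $\bar\theta$ be the constant Laurent coefficient of $\theta$. Summing two geometric series with ratios at most $4L/Q\le1/2$, we obtain

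$$\|\theta(\mu)-\bar\theta\|\le32L\sqrt n\left(\frac\mu{r_2}+\frac{r_1}\mu\right)<\frac1{\sqrt n} \tag{18}$$

for all positive $\mu\in[Qr_1,r_2/Q]$.

The constant Laurent coefficient of $\mu\dot x_i/x_i$ is the winding number of $x_i$ around the annulus. Hence every $\bar\theta_i$ is an odd integer. By (18), $\|\bar\theta\|^2<(\sqrt n+1/\sqrt n)^2<n+8$, so every $\bar\theta_i$ equals $\pm1$.

Let $B:=\{i\mid\bar\theta_i=-1\}$. Then $\|\mu\dot\xi/\xi\|=\frac12\|\theta-\bar\theta\|$. Integrating (18) against $d\mu/\mu$ bounds the left-hand side of (17) by $32L\sqrt n/Q\le1/30$. ∎

The next two lemmas relate this behavior to line segments in $\mathcal N$.

**Lemma 5** *If $\mu_1,\mu_2>0$ and (17) holds for some partition, then the segment joining $w(\mu_1)$ and $w(\mu_2)$ lies in $\mathcal N$.*

**Proof.** Put $t:=\xi(\mu_2)/\xi(\mu_1)$. By (17), both $\|t-e\|$ and $\|e/t-e\|$ are at most $\exp(1/30)-1<1/10$. At the point $(1-\lambda)w(\mu_1)+\lambda w(\mu_2)$, with $0\le\lambda\le1$, we have $\mu=(1-\lambda)\mu_1+\lambda\mu_2$ and

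$$xz-\mu e=\lambda(1-\lambda)\left[\mu_1(t-e)+\mu_2(e/t-e)\right].$$

It remains to observe that $\lambda(1-\lambda)(\mu_1+\mu_2)\le\mu$. ∎

**Lemma 6** *Let $[\mu_1,\mu_2]$ be the range of $\mu(\cdot)$ on a segment contained in $\mathcal N$. Then at most $8k+C$ singular scales $l$ satisfy $2^l\in[\mu_1,\mu_2]$.*

**Proof.** Let $K\ge2$ be an absolute constant, to be fixed below. The constants in the $O(\cdot)$ terms are absolute and independent of $K$. We may assume that $\mu_2>K^2\mu_1$, since otherwise the statement is trivial.

Parametrize the segment by $\mu$, and extend it to affine functions $\hat x(\mu),\hat z(\mu)$ on $\mathbb C$. Write

$$g(\mu):=\hat x\hat z/\mu-e=g_{-1}\mu^{-1}+g_0+g_1\mu.$$

We know that $\|g\|\le1/10$ on $[\mu_1,\mu_2]$. Interpolation at $\mu_1,2\mu_1,3\mu_1$ gives $\|g_{-1}\|=O(\mu_1)$. Interpolation at $\mu_2,\mu_2/2,\mu_2/3$ gives $\|g_1\|=O(1/\mu_2)$. So $\|g-g_0\|=O(1/K)$ on $\Omega:=\mathbb A(K\mu_1,\mu_2/K)$. Comparing with a positive point of $\Omega$, we get

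$$\|g_0\|\le\tfrac1{10}+O(1/K),\qquad\|g\|\le\tfrac1{10}+O(1/K)\ \text{ on }\Omega.$$

Fix $i$, and write $\hat x_i=p_0+p_1\mu$ and $\hat z_i=q_0+q_1\mu$. For large $K$,

$$p_0q_1+p_1q_0=1+(g_0)_i\ge\tfrac12,\qquad p_1q_1=(g_1)_i.$$

If $p_0q_1\ge1/4$, put $i$ in $B$. Then $|p_1/p_0|\le4|(g_1)_i|$, so $\hat x_i=p_0(1+O(1/K))$ on $\Omega$. Also $p_0>0$, because $\hat x_i$ is positive at positive points of $\Omega$. Otherwise $p_1q_0\ge1/4$, and we put $i$ in $N$. In the same way, $\hat z_i=q_0(1+O(1/K))$ with $q_0>0$.

Change units so that these positive constants become $1$. With $\hat v=\hat\eta/\mu=(e+g)/\hat\xi$, we then have on $\Omega$

$$\|\hat\xi-e\|_\infty=O(1/K),\qquad\|\hat v-e\|_\infty\le\tfrac1{10}+O(1/K).$$

Fix $K$ so large that the first two conditions in (14) hold, and let $M$ correspond to this partition and these units.

By Lemma 3, the scale $l$ is not singular if $\mathbb A(2^{l-1},2^{l+1})\subset\Omega$ and $2^l\sigma\notin\,]1/16,16[$ for all singular values $\sigma$ of $M$. Among the integers under consideration, the first requirement excludes at most $2\log_2K+4$. The second excludes at most $8k$, since $\operatorname{rank}M\le k$. ∎

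**Theorem 5** *For every problem $(P)$ satisfying the standing assumptions and all integers $l_-<l_+$,*

$$\frac{\mathrm{sing}}{Ck}\le\mathrm{seg}\le C\sqrt n\,\log n\,(1+\mathrm{sing}).$$

**Proof.** The ranges of $\mu(\cdot)$ on the segments of any admissible polygonal line cover $[2^{l_-},2^{l_+}]$. So the left inequality follows from Lemma 6.

For the right one, recall that $\|\theta\|=\sqrt n$ for $\mu>0$, whence $\|\mu\dot x/x\|\le\sqrt n$. Thus (17) holds with $B=\{1,\dots,n\}$ whenever $|\log(\mu_2/\mu_1)|\le1/(30\sqrt n)$. By Lemma 5, two points of the path whose parameters have ratio at most $Q$ can be joined in $\mathcal N$ by $\lceil30\sqrt n\log Q\rceil$ segments.

The singular scales cut $[l_-,l_+]$ into at most $1+\mathrm{sing}$ intervals. Let $[l_1,l_2]$ be one of them, and put $r_1:=2^{l_1}$ and $r_2:=2^{l_2}$. If $r_2\le Q^2r_1$, we apply the previous paragraph twice.

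Otherwise, the path extends to $\mathbb A(2^{l-1},2^{l+1})$ for each integer $l_1<l<l_2$. Consecutive extensions agree on their overlap by the identity theorem, so the path extends to $\mathbb A(r_1,r_2)$. By Theorem 4 and Lemma 5, a single segment in $\mathcal N$ joins $w(Qr_1)$ to $w(r_2/Q)$. The two remaining pieces have ratio $Q$.

In both cases, $1+2\lceil30\sqrt n\log Q\rceil$ segments suffice for the interval. Since $\log Q\le C\log n$, the proof is complete. ∎

**Example 2** The factor $k$ in Theorem 5 has the right order. Take the direct sum of $j$ copies of Example 1, each with four variables, and with $t=K,K^2,\dots,K^j$. Here $k=2j$, and the path is affine in $\mu$.

Perturb $(b,c)$ slightly so that Corollary 2 applies to every block. By Remark 1 and (12), the value of $\gamma$ in a block remains close to $2t$. Hence the radius $\rho$ of that block lies between two absolute multiples of $1/t$. The integer $\lfloor\log_2\rho\rfloor$ is a singular scale, since otherwise the path of the block would extend to a larger disc. For a large absolute constant $K$, these $j$ scales are distinct.

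They all lie in an interval $[l_-,l_+]$ which can be fixed before perturbing. If the perturbation is small enough, the segment joining $w(2^{l_-})$ and $w(2^{l_+})$ remains in $\mathcal N$ by continuity. So $\mathrm{seg}=1$, whereas $\mathrm{sing}\ge k/2$.

## 5 Conclusions

The calmness modulus of $\mathcal F^0$ was introduced in [6] as an upper bound for a rate. Theorems 2 and 3 show that its scale-free form locates, up to a polynomial factor, the first singularity of the central path or of its Newton matrix. The estimate is point-based, by Proposition 1. For almost all $(b,c)$, though not for all, it also locates the boundary of the disc of convergence of the Taylor series.

Theorem 4 shows that the behavior underlying (3) appears on every sufficiently wide annulus to which the path extends. As a result, the singular scales determine the number of segments needed to follow the path, up to factors which depend only on the dimensions (Theorem 5).

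Not all the polynomial factors are shown to be optimal. By Example 1, the bound of Theorem 3 is sharp up to logarithms when $k=2$. By Example 2, the left inequality of Theorem 5 has the right order in $k$. We have not determined the best factor in Theorem 3 when $k$ is proportional to $n$, nor the best factor in the right inequality of Theorem 5.
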